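# How Much Algorithmic Transparency Is Optimal With Strategic Users?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much should a firm reveal about a screening algorithm when whatever it reveals will be gamed? Wang, Huang, Jasin and Singh compared full transparency with full opacity for one binary causal feature and one symmetric binary correlational feature. We allow any finite number of causal levels, general correlational features, and every degree of disclosure. We give a necessary and sufficient condition for transparency to beat opacity, and we determine the firm's optimal payoff over all disclosure policies. With $K$ levels of investment, policies with $K+2$ grades approach this payoff, and $K+1$ grades may not. Under the original assumptions, full transparency is never optimal when low-talent users can afford to invest. Partial disclosure can then beat both extremes by an unbounded factor.

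## 1 Introduction

A firm that explains its hiring algorithm teaches applicants how to game it. Wang, Huang, Jasin and Singh (2020), hereafter WHJS, showed that the firm may gain nonetheless. Once a correlational feature is gamed, talented applicants can no longer rely on it, and they invest in education instead. Theorem 1 of WHJS lists the cost regions in which this gain outweighs the lost information.

That theorem leaves three questions open. What replaces it when the algorithm uses many features and education has many levels? How much should the firm disclose if its choice is not all or nothing? When is full transparency the best of all policies?

We keep the WHJS hiring game, with two talent types, a fixed wage, no commitment to a hiring rule, and equilibrium selection by the agents. We describe the correlational features by their receiver operating characteristic (ROC) curve, and we drop Assumptions 2 and 3 of WHJS.

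Our first result is **an exact criterion for transparency to beat opacity, for general features and any number of education levels** (Theorem 1).

Our second and main result is **the optimal payoff over all disclosure policies** (Theorem 2). The search over information structures reduces to explicit convex programs in two variables. We construct policies that approach the optimum, and we find the exact worst-case number of grades they need.

Our third result is that **under the WHJS assumptions, full transparency is never optimal when education costs low-talent agents less than the wage** (Proposition 1). This covers their regions $C1$ and $C2$, two of the three in which they recommend it. The loss can be an unbounded factor.

Finally, the proofs in WHJS use a particular rule for treating deviating agents. We **solve the comparison under that rule as well, for general features** (Theorem 3). This recovers their thresholds $\beta_1$ and $\beta_2$. It also corrects their theorem: transparency can win in two regions where it is stated never to win.

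Section 2 reviews related work, Section 3 sets up the model, Section 4 contains the results, and Section 5 concludes. Longer proofs are in the appendix.

## 2 Literature

The closest work is WHJS, to whom we owe the model and the idea that disclosure induces productive investment. Our references to their statements and regions are to the August 2020 preprint. The journal version (Wang et al., 2023) reports robustness to several extensions. We have not checked whether the correction in Section 4.5 also applies to it.

**Signaling Games:** Education is a signal as in Spence (1973) and is productive as in Weiss (1983). Feltovich, Harbaugh and To (2002) and Daley and Green (2014) show that exogenous grades can displace costly signaling. Si and Zhou (2026) show that more precise observation of effort can hurt a screener. Selecting the high type's preferred equilibrium follows the lexicographic idea of Mailath, Okuno-Fujiwara and Postlewaite (1993).

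**Test Design:** It is known that a receiver can gain by observing less. Whitmeyer (2020) and Ball (2025) garble or aggregate what the sender chooses. Perez-Richet and Skreta (2022) design tests against falsification. Rosar (2017) and Harbaugh and Rasmusen (2018) coarsen tests to attract participation. In our problem the costly action is fully observed, and only the side information is garbled. One garbling must make every lower education level unattractive, which is why a binary hiring decision can require many grades.

**Strategic Classification:** Hardt et al. (2016) and Kleinberg and Raghavan (2019) study rules to which the decision maker commits. Hikri and Rosenfeld (2026) study partial information about such a rule. Our firm commits only to the information it will have.

## 3 Model

A unit mass of agents applies for a job with wage $R$. A fraction $\theta\in(0,1)$ has type $H$ and the rest have type $L$. Each agent chooses a level $e\in\{0,\dots,K\}$ of the causal feature, education, where $K\ge1$. Level $e$ costs $Rd_e$ for type $H$ and $Rc_e$ for type $L$. An agent's performance is $\alpha\mathbf 1(H)+b_e$. When $K=1$ we write $c=c_1$, $d=d_1$ and $\beta=b_1$. In the notation of WHJS, $c=C_L/R$ and $d=C_H/R$.

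The firm observes education and a vector of correlational features, whose law depends only on type. Agents do not know their own realization when they choose education. Let $f(x)$ be the largest probability of accepting type $H$ among randomized rules that use these features and accept type $L$ with probability $x$. This concave function is the *ROC curve*. The WHJS feature, with accuracy $\lambda$, has
$$f(x)=\min\{x/s,\;1-s+sx\},\qquad s=(1-\lambda)/\lambda.\tag{1}$$

As in WHJS, a feature disclosed to everyone is gamed and becomes uninformative. The firm might also disclose only some features, disclose to a random sample of agents after they have chosen their education, or record only coarse grades. Each choice leaves it with a *garbling*, meaning a possibly random function of the original features. We allow every garbling.

By Blackwell (1953), one two-state experiment is a garbling of another if and only if its ROC curve is nowhere higher. The set of *policies* is therefore
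$$\mathcal G=\{g\text{ concave on }[0,1]:\ x\le g(x)\le f(x)\}.$$
Opacity is $g=f$, and full transparency is $g=\mathrm{id}$. A policy can be realized with $n$ *grades* (signal values) exactly when $g$ has at most $n$ linear pieces.

The firm first chooses $g$ publicly. The firm and the agents then play a Nash equilibrium.

### 3.1 The Firm's Utility

Let $h_e$ and $l_e$ be the fractions of $H$ and $L$ agents at level $e$. Let $y_e$ and $x_e$ be their respective hiring probabilities there. Put
$$A_e=\theta(\alpha+b_e-R),\qquad B_e=(1-\theta)(R-b_e),\qquad k_e=B_e/A_e .$$
The firm earns $\sum_e(h_eA_ey_e-l_eB_ex_e)$. Note that $A_e-B_e=\theta\alpha+b_e-R$.

### 3.2 The Agents' Utility

In units of $R$, level $e$ gives $y_e-d_e$ to type $H$ and $x_e-c_e$ to type $L$.

WHJS select the equilibrium that is best for both types. In general there may be none, so we select one that is best for type $H$. Up to ties, this agrees with their criterion whenever theirs applies. We break ties in favor of equilibria in which all $H$ agents choose one level, then the lowest such level, and then the firm. We write $V(g)$ for the firm's resulting payoff.

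Nash equilibrium does not restrict hiring at a level that nobody chooses. Section 4.5 adds the restriction used in the proofs of WHJS.

### 3.3 Parametric Assumptions

**Assumption 1.** $0=b_0<b_1<\dots<b_K<R<\alpha$. Costs increase strictly from $c_0=d_0=0$, and $d_e<c_e$ for $e\ge1$.

Thus the firm wants to hire exactly the $H$ agents. Also, $A_e$ is strictly increasing and $k_e$ is strictly decreasing.

**Assumption 2.** The two laws of the correlational features are mutually absolutely continuous.

Thus every $g\in\mathcal G$ is an increasing bijection of $[0,1]$. In (1), this excludes only $\lambda=1$.

## 4 Analysis

The firm's best response has a simple form:

- If $h_e>0$, then $y_e=g(x_e)$ and $x_e$ maximizes $g(x)-(l_e/h_e)k_ex$.
- If $h_e=0<l_e$, then $x_e=y_e=0$.

Write $g'$ for the right derivative, with $g'(x)=0$ for $x\ge1$. Let $\Phi_g(\sigma)=\max_x[g(x)-\sigma x]$, and let $m_e$ be the largest maximizer of $g(x)-k_ex$. Define
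$$\xi_e=\max\{m_e,\min(c_e,1)\},\qquad \sigma_e=\min\{k_e,g'(c_e)\},$$
$$U_e(g)=g(\xi_e)-d_e,\qquad J_e(g)=A_e\Phi_g(\sigma_e).$$

### 4.1 Opaque and Partially Opaque Scenarios

Suppose all $H$ agents choose level $e$. If all $L$ agents join them, the firm hires at most a fraction $m_e$ of the $L$ agents. If that does not repay their cost, some leave, and the hiring rate rises to $\min(c_e,1)$. This explains $\xi_e$.

**Lemma 1.** *Fix $g\in\mathcal G$.*

1. *In every equilibrium, some level $j$ has $h_j>0$ and $x_j\le\xi_j$. Type $H$ therefore receives at most $U_j(g)$.*
2. *If $U_e(g)\ge0$, there are equilibria with $h_e=1$ and $x_e=\xi_e$. The firm's best payoff among them is $J_e(g)$.*

*Consequently $V(g)=J_{e(g)}(g)$, where $e(g)$ is the smallest maximizer of $U_e(g)$.*

The proof is in Appendix A.1. Since $\sigma_e$ is nonincreasing in $e$, and $\Phi_g$ is nonnegative and nonincreasing,
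$$0\le J_0(g)\le J_1(g)\le\dots\le J_K(g).\tag{2}$$

### 4.2 Transparent Scenario

For $g=\mathrm{id}$, we have $m_e=1$ if $k_e\le1$ and $m_e=0$ otherwise. Substitution gives the following.

**Lemma 2.** *$U_e(\mathrm{id})$ equals $1-d_e$ if $c_e\ge1$ or $\theta\alpha+b_e\ge R$, and equals $c_e-d_e$ otherwise. $J_e(\mathrm{id})$ equals $A_e$ if $c_e\ge1$, and equals $(\theta\alpha+b_e-R)^+$ otherwise.*

Every $g$ satisfies $(1-k_e)^+\le\Phi_g(\sigma_e)\le1$, and $\Phi_g(\sigma_e)=1$ when $c_e\ge1$. Hence
$$J_e(\mathrm{id})\le J_e(g)\le A_e.\tag{3}$$

### 4.3 The Firm's Decision on Algorithmic Transparency

Let $e_O=e(f)$ and $e_T=e(\mathrm{id})$. There are three cases.

- If $e_T\le e_O$, then (2) and (3) give $V(\mathrm{id})\le J_{e_T}(f)\le V(f)$.
- If $e_T>e_O$ and $c_{e_T}\ge1$, then $V(\mathrm{id})=A_{e_T}>A_{e_O}\ge V(f)$.
- If $e_T>e_O$ and $c_{e_T}<1$, the firm compares $(\theta\alpha+b_{e_T}-R)^+$ with $J_{e_O}(f)\ge0$.

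When $K=1$, Lemma 2 shows that $e_T=1$ exactly when $\theta\alpha<R$ and $d<1$. We have proved the following.

**Theorem 1.** *The firm strictly prefers full transparency to opacity if and only if $e_T>e_O$ and*
$$c_{e_T}\ge1\quad\text{or}\quad b_{e_T}>R-\theta\alpha+J_{e_O}(f).$$
*For $K=1$, compute $m_0$ and $\xi_1$ from $f$, and put $\beta^*=R-\theta\alpha+J_0(f)$. The condition becomes*
$$\theta\alpha<R,\qquad f(\xi_1)-f(m_0)\le d<1,\qquad\text{and}\qquad(c\ge1\ \text{ or }\ \beta>\beta^*).$$

The gain comes from changing which equilibrium the agents prefer. Indeed, $U_{e_T}(f)\ge0$, so by Lemma 1 and (3), opacity always has some equilibrium paying the firm at least $V(\mathrm{id})$.

### 4.4 The Optimal Degree of Transparency

We now determine $V^*=\sup_{g\in\mathcal G}V(g)$.

Suppose the firm wants $H$ agents to choose level $e\ge1$, with hiring rates $(x,y)$ there and $y>d_e$. For $i\le e$, put
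$$\hat y_i=y-d_e+d_i,\qquad D_i=\sum_{n=i}^{e-1}\frac{d_{n+1}-d_n}{k_n}.$$
The hiring rate $\hat y_i$ would make level $i$ equally attractive to type $H$. To rule this out, the ROC curve must be flatter than $k_i$ above height $\hat y_i$. Climbing from $\hat y_i$ to $y$ therefore adds at least $D_i$ to the hiring rate of type $L$. Define $X_0=-\infty$ and, for $e\ge1$,
$$X_e(y)=\max\left\{\max_{i<e}\big[D_i+f^{-1}(\hat y_i)\big],\ \ \max_{j<e,\ j\le i\le e}\Big[D_i+c_j\frac{\hat y_i}{\hat y_j}\Big]\right\}.$$
We consider triples $(e,x,y)$ satisfying
$$d_e<1,\qquad \min(c_e,1)\le x\le y\le f(x),\qquad 1-y\le k_e(1-x).\tag{4}$$
For $e\ge1$, these conditions imply $y>d_e$.

**Lemma 3.** *Let $e\ge1$ and assume (4). There is a policy $g$ with $g(x)=y$ and $U_j(g)<y-d_e$ for all $j<e$ if and only if $x>X_e(y)$. In that case $g$ can be chosen with at most $e+2$ pieces, linear on $[x,1]$, and with all slopes on $[0,x]$ at least $\min(k_e,y/x)$.*

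Appendix A.2 gives the proof and the construction. Call $(e,x,y)$ a *target* if it satisfies (4) and $x>X_e(y)$. Its value is
$$v(e,x,y)=\begin{cases}A_ey-B_ex,&x>c_e,\\[2pt] A_e\,\dfrac{y-x}{1-x},&x=c_e<1,\\[6pt] A_e,&c_e\ge1.\end{cases}$$

*No policy beats all targets.* Given $g$, put $e=e(g)$, $x=\xi_e$ and $y=g(x)$. If $e\ge1$, then $U_e>U_0\ge0$, so $d_e<1$. The last inequality in (4) holds because $x\ge m_e$. Since $e$ is the smallest maximizer, Lemma 3 shows that $(e,x,y)$ is a target. If $x>c_e$ or $c_e\ge1$, then $V(g)=v$. If $x=c_e<1$, concavity gives $g'(x)\ge(1-y)/(1-x)$, so $V(g)=A_e[y-xg'(x)]\le v$.

*Every target is matched by a policy with at most $K+2$ grades.* Payoffs are nonnegative, so we may assume $v\ge0$. If $e=0$, the two-piece curve through $(x,y)$ has $V(g)\ge J_0(g)\ge v$. If $e\ge1$, take $g$ from Lemma 3.

- If $x>c_e$, then $y/x\ge k_e$, so all slopes on $[0,x]$ are at least $k_e$. Hence $\xi_e\ge m_e\ge x$ and $J_e(g)\ge A_e\Phi_g(k_e)\ge v$.
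- If $x=c_e<1$, then $\xi_e\ge x$ and $\sigma_e=(1-y)/(1-x)$. Hence $J_e(g)=v$.
- If $c_e\ge1$, then $\xi_e=x=1$ and $J_e(g)=v$.

In each case $U_e(g)\ge y-d_e>U_j(g)$ for all $j<e$. Thus $e(g)\ge e$, and (2) gives $V(g)\ge v$.

This proves the first two parts of our main theorem. Appendix A.3 proves the third.

**Theorem 2.**

1. *$V^*$ is the supremum of $v(e,x,y)$ over all targets.*
2. *Policies with at most $K+2$ grades achieve payoffs arbitrarily close to $V^*$.*
3. *For every $K\ge1$, there are instances in which the payoffs of policies with at most $K+1$ grades are bounded away from $V^*$.*

The function $X_e$ is convex, because $f^{-1}$ and $\hat y_i/\hat y_j=1+(d_i-d_j)/\hat y_j$ are convex. For each level and each branch of $v$, we therefore maximize an affine function over a convex subset of the plane.

For binary education the answer is more explicit. Suppose $\theta\alpha<R$ and $d<1$, as transparency needs in order to beat opacity. If $c\ge1$, full transparency earns $A_1$ and is optimal by (3). The remaining case is proved in Appendix A.4.

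**Proposition 1.** *Let $K=1$, $\theta\alpha<R$ and $c<1$. For $x\in[c,1]$, put*
$$F(x)=\min\{f(x),\ d+f(x-d/k_0)\}.$$
*Then*
$$V^*=\max\left\{J_0(f),\ \ \max_{c\le x\le1}\big[A_1F(x)-B_1x\big],\ \ A_1\Big[F(c)-c\min\Big(k_1,\frac{1-F(c)}{1-c}\Big)\Big]\right\}.$$
*Full transparency is optimal if and only if the left derivative $f'(1^-)$ is at least $\min(k_1,1)$.*

For the feature (1), Assumptions 2 and 3 of WHJS are equivalent to
$$s<k_1<1<k_0<1/s.\tag{5}$$
Since $f'(1^-)=s$, full transparency is never optimal in their model when $C_L<R$.

**Example.** Take $R=1$, $\theta=\frac14$, $\alpha=2+\varepsilon$, $\beta=\frac12$, $\lambda=\frac34$, $d=\frac12$ and $c=\frac45$, with $0<\varepsilon\le1$. These values satisfy (5) and lie in region $C1$. Opacity earns $3\varepsilon/16$ and transparency earns $\varepsilon/4$.

Now let the firm announce that, after education is chosen, it will reveal the feature to an unrecorded random half of the agents. They game it, and the ROC curve then has its single kink at $(\frac58,\frac78)$. Its first slope is $\frac75<k_0$, so $U_0=0<U_1$. Also $\sigma_1=\frac13$. The firm earns $\frac23A_1=\frac14+\frac\varepsilon6$, more than $1/\varepsilon$ times its payoff at either extreme.

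### 4.5 The Effect of Off-Equilibrium Hiring

Let $K=1$. In the equilibria of WHJS in which nobody invests, an agent who deviates by investing is hired for sure. Call this the *optimistic rule*. We now impose it and apply our selection to the equilibria that remain.

Compute $m_0$ and $m_1$ from $f$, and put
$$G(x)=f(\min(x+c,1))-f(x)-d.$$
Appendix A.5 shows that a new equilibrium is selected when
$$c<1-m_0\qquad\text{and}\qquad G(m_0)<0<G\big((m_1-c)^+\big).\tag{6}$$
In that case $G$ has a unique zero $z$. Put
$$r_0=\frac{f'(z)}{k_0},\qquad r_1=\frac{f'(z+c)}{k_1},\qquad h=\frac{r_0-1}{r_0-r_1}.$$
A fraction $h$ of type $H$ and a fraction $r_1h$ of type $L$ invest. The firm earns
$$\Pi_M=(1-h)A_0\Phi_f(r_0k_0)+hA_1\Phi_f(r_1k_1).$$

**Theorem 3.** *Let $K=1$, impose the optimistic rule, and suppose $f(x)-k_0x$ has a unique maximizer. For all but countably many $d$, the firm strictly prefers full transparency to opacity if and only if $\theta\alpha<R$, $d<1$, and one of the following holds:*

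- *(a) $c\ge1-m_0$, $d\ge1-f(m_0)$, and either $c\ge1$ or $\beta>\beta^*$;*
- *(b) condition (6) holds and $\theta\alpha+\beta-R>\Pi_M$.*

Consider the WHJS setting (1) and (5), where $m_0=m_1=1-\lambda$. Part (a) gives their regions $C1$ and $C4$, and $\beta^*$ is their $\beta_1$. Condition (6) becomes $sc<d<c<\lambda$. There $r_0=1/(sk_0)$, $r_1=s/k_1$ and $\Pi_M=hA_1(1-s)$. Therefore
$$\frac{\theta\alpha+\beta-R-\Pi_M}{A_1}=1-\frac s{r_1}-h(1-s)=\frac{(1-r_1)(r_1-sr_0)}{r_1(r_0-r_1)}.$$
This is positive exactly when $k_1<sk_0$, that is, when
$$\beta>R-\frac{\alpha R(1-\lambda)}{(\alpha-R)\lambda+R(1-\lambda)}.$$

The right side is their $\beta_2$. However, it applies on the whole triangle $sc<d<c<\lambda$. Besides the interior of $C2$, this triangle contains parts of $C3$ and $N3$, where their theorem says that transparency never wins. The reason is that their analysis rules out equilibria in which both types mix, although such equilibria exist.

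For a direct check in $N3$, take $R=1$, $\theta=\frac14$, $\alpha=\frac52$, $\beta=\frac9{14}$, $\lambda=\frac34$, $d=\frac1{10}$ and $c=\frac15$. The profile $h_1=\frac35$, $l_1=\frac25$, $x_0=\frac{19}{80}$, $x_1=\frac{35}{80}$ is an opaque equilibrium. Both types prefer it to the one in which everyone invests. It pays the firm $\frac{12}{56}$, while transparency pays $\frac{15}{56}$.

The optimistic rule removes only equilibria without investment, so every policy with $e(g)=1$ keeps its payoff. Full transparency thus remains suboptimal under (5) when $c<1$. The example in Section 4.4 is also unchanged, since it falls under (a).

## 5 Conclusion

### 5.1 Summary of Results

We extended the WHJS comparison to general correlational features and any finite number of education levels. We then determined the optimal payoff over all disclosure policies, together with the worst-case number of grades needed to approach it.

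### 5.2 Implications for Managers and Public Policy

To induce investment, a firm needs to remove evidence so favorable that an applicant could be hired without investing. It can keep unfavorable evidence. Full transparency destroys both kinds. A firm may therefore gain from partial disclosure even when a mandate of full disclosure would hurt it.

### 5.3 Future Research Directions

Our results assume two talent types and a fixed wage. Theorem 2 allows every garbling, so it is only an upper bound for a firm that can do no more than reveal subsets of features. We have not determined the exact optimal payoff under the optimistic rule.

## A Mathematical Appendix

### A.1 Proof of Lemma 1

**Part 1.** Since $\sum_jh_j=\sum_jl_j=1$, some level has $l_j\ge h_j$ and $l_j>0$. If $h_j>0$, then $x_j$ maximizes $g(x)-\sigma x$ for some $\sigma\ge k_j$, so $x_j\le m_j$. If $h_j=0$, the $L$ agents at $j$ are rejected and receive at most zero. Their optimality then gives $x_i\le\min(c_i,1)$ at every level $i$, including those used by type $H$.

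**Part 2.** Put all $H$ agents at $e$, set $(x_e,y_e)=(\xi_e,g(\xi_e))$, and reject everyone at other levels. Type $H$ does not deviate because $U_e\ge0$. Any $L$ agents who are not at $e$ choose level $0$.

- **$e=0$.** Necessarily $l_0=1$, and the firm earns $A_0\Phi_g(k_0)$. This equals $J_0$, since both vanish if $g'(0)<k_0$.
- **$e\ge1$ and $c_e<m_e$.** Type $L$ gets positive utility at $e$, which forces $l_e=1$. The rate $m_e$ is then optimal. Since $g'(c_e)\ge k_e$, the payoff is $J_e$.
- **$e\ge1$ and $m_e\le c_e<1$.** Type $L$ is indifferent between $e$ and $0$. The rate $c_e$ is optimal exactly when $l_ek_e$ is a supergradient of $g$ at $c_e$. The firm prefers the smallest such fraction, $l_e=g'(c_e)/k_e\le1$. It earns $A_e[g(c_e)-c_eg'(c_e)]=J_e$.
- **$c_e\ge1$.** Take $l_e=0$. The firm earns $A_e=J_e$, the most possible at this level.

The last claim of the lemma follows from $U_0\ge0$ and the tie-breaking rule. ∎

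### A.2 Proof of Lemma 3

**Necessity.** Let $\varphi=g^{-1}$. It is convex, $\varphi(0)=0$, and $\varphi\ge f^{-1}$. For $j<e$, the hypothesis says $g(\xi_j)<\hat y_j<1$. Hence $\varphi(\hat y_j)>\max(m_j,c_j)$.

The function $t\mapsto g(t)-k_jt$ decreases strictly beyond $m_j$, so
$$\varphi(\hat y_{j+1})-\varphi(\hat y_j)>(d_{j+1}-d_j)/k_j.$$
Summing gives
$$x\ge D_i+\varphi(\hat y_i),\quad\text{strictly if }i<e.\tag{A.1}$$
We have $\varphi(\hat y_i)\ge f^{-1}(\hat y_i)$. Also, $\varphi(t)/t$ is nondecreasing, so $\varphi(\hat y_i)>c_j\hat y_i/\hat y_j$ whenever $j<e$ and $j\le i$. Thus $x>X_e(y)$.

**Sufficiency.** For small $\eta>0$, put $t_j=\hat y_j-\eta$ for $j<e$, and put $t_e=y$. Let $\psi$ be the continuous function on $[t_0,y]$ with $\psi(y)=x$ and slope $1/k_j+\eta$ on $[t_j,t_{j+1}]$. It is convex, and $\psi(t_i)\to x-D_i$ as $\eta\to0$.

Since $x>X_e(y)$, we can fix $\eta$ so that $t_0>0$, $1/k_{e-1}+\eta<1/k_e$, and
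$$\psi(t_i)>f^{-1}(t_i)\quad(i<e),\qquad t_j\frac{\psi(t_i)}{t_i}>c_j\quad(j<e,\ j\le i\le e).\tag{A.2}$$
Let the index $a$ minimize $\psi(t_i)/t_i$, and call the minimum $\tau$. Then $0<\tau\le x/y\le1$. Define $\varphi$ to be $\tau t$ on $[0,t_a]$, to be $\psi$ on $[t_a,y]$, and to be linear from $(y,x)$ to $(1,1)$. If $y=1$, then $x=1$ and the last piece is absent.

The function $\varphi$ is convex. If $a<e$, the slope after $t_a$ is at least $\tau$, because $\psi(t_{a+1})\ge\tau t_{a+1}$. The last slope is $(1-x)/(1-y)\ge\max(1,1/k_e)$ by (4), so it is at least every earlier slope.

Convexity gives $\varphi\le\mathrm{id}$. By (4) and (A.2), all vertices of $\varphi$ lie on or above the graph of the convex function $f^{-1}$, so $\varphi\ge f^{-1}$. Hence $g=\varphi^{-1}$ belongs to $\mathcal G$, and it has the stated pieces and slopes.

Fix $j<e$. The slope of $\varphi$ just after $t_j$ exceeds $1/k_j$. This is immediate if $j\ge a$. If $j<a$, the inequality $\psi(t_{a-1})\ge\tau t_{a-1}$ gives $\tau\ge1/k_{a-1}+\eta>1/k_j$. Therefore $m_j\le\varphi(t_j)$.

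Next, take $i=\max(j,a)$. By (A.2), $\varphi(t_j)=t_j\psi(t_i)/t_i>c_j$. So $\xi_j\le\varphi(t_j)$, and
$$U_j(g)\le t_j-d_j=y-d_e-\eta.\qquad∎$$

### A.3 Proof of Theorem 2, Part 3

We first record a bound. If $c_e<1$ and $0\le\rho\le\min\{k_e,f'(1^-)\}$, then
$$J_e(g)\le A_e(1-\rho)\quad\text{for every }g\in\mathcal G.\tag{A.3}$$
Indeed, $g(t)\le f(t)\le1-\rho(1-t)$. This gives $\Phi_g(\rho)\le1-\rho$. It also gives $g'(c_e)\ge(1-g(c_e))/(1-c_e)\ge\rho$, so $\sigma_e\ge\rho$.

**The instance.** Fix $\theta,\alpha,R$ and the $b_e$. Choose $\varepsilon\in(0,\frac12)$ with $(1-\varepsilon)/\varepsilon>k_0$ and $\varepsilon/(1-2\varepsilon)<k_K$. Choose $0=d_0<\dots<d_K<\varepsilon\min(\frac12,k_K)$, and put
$$p_j=\varepsilon+\sum_{n<j}\frac{d_{n+1}-d_n}{k_n},\qquad q_j=1-\varepsilon+d_j.$$
Let $f$ interpolate $(0,0)$, the points $(p_j,q_j)$, and $(1,1)$. Since $p_K<2\varepsilon$, its last slope $\rho$ lies in $(0,k_K)$. Its $K+2$ slopes are
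$$(1-\varepsilon)/\varepsilon>k_0>\dots>k_{K-1}>\rho.$$
Set $c_j=2d_j$ for $j<K$, and $c_K=p_K$. Assumptions 1 and 2 hold, and $c_j<p_j$ for $j<K$.

**Its value.** Consider $(K,p_K,y)$ with $y$ slightly below $q_K$. Condition (4) holds. Here $D_i=p_K-p_i$ and $\hat y_i<q_i$, so $D_i+f^{-1}(\hat y_i)<p_K$. For $j<K$ and $j\le i$, we have $c_jq_i/q_j<p_jq_i/q_j\le p_i$. By continuity the triple is a target. Letting $y\uparrow q_K$ and using (A.3), we obtain
$$V^*=A_K(1-\rho)=A_K(q_K-\rho p_K).$$

**Near-optimal policies converge to $f$.** Suppose $V(g_n)\to V^*$. By (A.3), $e(g_n)=K$ for large $n$. If $\xi_K>c_K$, the payoff is at most $A_K\Phi_f(k_K)=A_K(q_K-k_Kp_K)<V^*$. So eventually $\xi_K=p_K$.

The bound $V(g_n)\le v(K,p_K,g_n(p_K))$ from Section 4.4 now gives $g_n(p_K)\to q_K$. By (A.1),
$$g_n(p_i)\ge g_n(p_K)-d_K+d_i\to q_i.$$
Since $g_n$ is concave and $g_n\le f$, it follows that $g_n\to f$ uniformly.

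A policy with at most $K+1$ pieces is a minimum of $K+1$ affine functions, with slopes in $[0,f'(0)]$ and intercepts in $[0,1]$. By compactness, any limit of such policies has the same form. But $f$ has $K+2$ distinct slopes. ∎

### A.4 Proof of Proposition 1

**The formula.** Targets with $e=0$ have value at most $J_0(f)$, and $V(f)\ge J_0(f)$ by (2). For $e=1$, we have $X_1(y)=d/k_0+f^{-1}(y-d)$. The targets are thus the triples satisfying (4) and $y<d+f(x-d/k_0)$. They have $y\le F(x)$, which gives the upper bound.

Since $k_0>1$, we have $d+f(x-d/k_0)>x$ on $[c,1]$. Hence, whenever $1-F(x)<k_1(1-x)$, there are targets $(1,x,y)$ with $y$ equal or arbitrarily close to $F(x)$. Their values approach $A_1F(x)-B_1x$ if $x>c$. If $x=c$, they approach the third term, which is at least $A_1F(c)-B_1c$.

At any other $x$, we have $A_1F(x)-B_1x\le A_1-B_1$, the value of the target $(1,1,1)$. If $c$ is such a point, the third term equals $A_1F(c)-B_1c$. This proves the formula.

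**Full transparency.** Put $\kappa=\min(k_1,1)$. Full transparency earns $A_1(1-\kappa)$. If $f'(1^-)\ge\kappa$, it is optimal by (2) and (A.3).

Suppose $f'(1^-)<\kappa$. If $k_1<1$, the second term exceeds $A_1-B_1$, because $F=f$ near $1$. If $k_1\ge1$, then $f\ne\mathrm{id}$, so $F(c)>c$ and the third term is positive. In both cases a policy with $e(g)=1$ does strictly better. ∎

### A.5 Proof of Theorem 3

If $\theta\alpha\ge R$, the selected transparent equilibrium hires everyone without education and earns $\theta\alpha-R$. Every opaque equilibrium earns at least that, since the firm could hire everyone. If $d\ge1$, the equilibrium without investment satisfies the optimistic rule and is selected in both scenarios, so (3) applies.

Assume now that $\theta\alpha<R$ and $d<1$. Transparency earns $J_1(\mathrm{id})$. The function $G$ is continuous and nonincreasing. We exclude the countably many $d$ for which $G$ vanishes at $m_0$, at $(m_1-c)^+$, or at a point $x$ such that $x$ or $x+c$ is a kink of $f$. We classify the opaque equilibria by $h_1$.

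**Case $h_1=0$.** Then $l_1=0$ and $x_0=m_0$. The optimistic rule permits this exactly when
$$c\ge1-m_0\quad\text{and}\quad d\ge1-f(m_0).\tag{A.4}$$
In that event $U_0\ge1-d\ge U_1$, so this equilibrium is selected. Comparing its payoff $J_0(f)$ with Lemma 2 gives (a). From now on, suppose (A.4) fails.

**Case $h_1=1$.** Since $U_1\ge\min(c,1)-d>0$, Lemma 1 applies. The best such equilibrium gives $U_1$ to type $H$ and $J_1(f)$ to the firm. If it is selected, transparency does not win, by (3).

**Case $0<h_1<1$.** We have $l_1<1$, since otherwise $x_0=1$ and nobody would invest. If $l_1>0$, then $x_1=x_0+c$. If $l_1=0$, then $x_1=1\le x_0+c$. In both situations the indifference of type $H$ gives $G(x_0)=0$.

Such an equilibrium displaces the previous one exactly when $f(x_1)-d>U_1$, that is, when $x_1>\xi_1$. Then $x_0>(m_1-c)^+$, and Lemma 1 gives $x_0\le m_0$. Hence $G(m_0)<0<G((m_1-c)^+)$. Moreover $c<1-m_0$, since otherwise $G(m_0)<0$ would imply (A.4). So (6) is necessary.

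Conversely, assume (6). On the interval $((m_1-c)^+,m_0)$, the right derivative of $G$ is at most $k_1-k_0<0$. Thus $G$ has a unique zero $z$, which lies in this interval. The function $f$ is differentiable at $z$ and at $z+c<1$. Because $z<m_0$, the maximizer $m_0$ is unique, and $z+c>m_1$, we have $0<r_1<1<r_0$.

At $(x_0,x_1)=(z,z+c)$, both types are indifferent. The firm's optimality conditions are $1-l_1=r_0(1-h_1)$ and $l_1=r_1h_1$. Their unique solution is $(h_1,l_1)=(h,r_1h)$, which lies in $(0,1)^2$. Since $z+c>\xi_1$, this equilibrium is selected. It pays $\Pi_M\ge0$, and comparison with $(\theta\alpha+\beta-R)^+$ gives (b). ∎
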